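\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\hl}{\widehat{\lambda}_n}
\newcommand{\hp}{\widehat{\varphi}_n}
\newcommand{\hg}{\widehat{\gamma}_n}
\newcommand{\hs}{\widehat{s}_n}
\newcommand{\tp}{\widetilde{\varphi}_n}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Weighted $L^2$-type tests for the inverse Gaussian distribution:\\ limit laws and size over the whole null hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
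\maketitle

\begin{abstract}
Allison, Betsch, Ebner and Visagie found the limit null distribution of their test for the inverse Gaussian law when the shape parameters $\varphi_n$ converge in $(0,\infty)$. We determine the limit laws for arbitrary $\varphi_n$, with maximum likelihood and with moment estimators. Their Gaussian approximation holds if and only if $n\varphi_n\to\infty$. Otherwise the limits involve an inverse Gaussian subordinator. With maximum likelihood estimators the bootstrap test still has correct asymptotic size at every level up to $1/2$. With the recommended moment estimators it does not: at nominal levels $10\%$, $5\%$ and $1\%$ its asymptotic size exceeds $17\%$, $15\%$ and $12\%$. For a rescaled maximum likelihood statistic, the limit theorem and the nominal level hold uniformly over all inverse Gaussian laws.
\end{abstract}

\section{Introduction}

The inverse Gaussian law $\mathrm{IG}(\mu,\lambda)$, $\mu,\lambda>0$, describes the time at which a Brownian motion with drift first reaches a given level. It has the density
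\[
f(x)=\sqrt{\frac{\lambda}{2\pi x^3}}\,\exp\Big(\varphi-\frac{\gamma x}{2}-\frac{\lambda}{2x}\Big),\quad x>0,\qquad \varphi=\frac{\lambda}{\mu},\quad \gamma=\frac{\lambda}{\mu^2},
\]
see \cite{T57} and \cite{S93}. The shape $\varphi$ does not depend on the unit of measurement. After normalization, the law approaches the normal distribution as $\varphi\to\infty$ and the L\'evy distribution as $\varphi\to0$.

Given independent and identically distributed (iid.) positive observations $X_1,\dots,X_n$, consider the hypothesis $H_0$ that their law is inverse Gaussian. Tests of $H_0$ have been built from the empirical distribution function \citep{OR92}, the Laplace transform \citep{HK02}, an independence property \citep{BG15} and a variance ratio \citep{VG15}. Starting from a characterization of \cite{BE21}, \cite{ABEV} introduced
\[
T_n=n\int_0^\infty\bigg(\frac1n\sum_{j=1}^n\Big[\frac12\Big(\varphi_n^\circ+\frac3{Y_j}-\frac{\varphi_n^\circ}{Y_j^2}\Big)\min\{Y_j,t\}-\I\{Y_j\le t\}\Big]\bigg)^2w(t)\dd t .
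\]
Here $Y_j=X_j/\Xb$, and $\varphi_n^\circ$ is the maximum likelihood (ML) or the moment (MO) estimator of $\varphi$. We write $T_n^{ML}$ and $T_n^{MO}$, and omit the superscript in statements about both. On the basis of simulations, \cite{ABEV} recommend $T_n^{MO}$, calibrated by a parametric bootstrap. We take $w$ positive and continuous on $(0,\infty)$ with
\begin{equation}\label{w}
\overline w:=\int_0^\infty w(t)\dd t<\infty\qquad\text{and}\qquad\int_0^\infty t^{-1/2}w(t)\dd t<\infty .
\end{equation}
This covers their weights $e^{-at}$ and $e^{-at^2}$. The second condition is used only when the shape tends to zero.

The main result of \cite{ABEV}, their Theorem 3.4, concerns shapes $\varphi_n\to\varphi\in(0,\infty)$ and states that $T_n$ converges to the squared norm of a Gaussian element. It justifies the bootstrap at each fixed null distribution. Recent work on related tests also treats parameter sequences with an interior limit, see \cite{EH25} and \cite{BEK26}. The size of a test, however, is a supremum over all of $H_0$, and to find it one needs all sequences $\varphi_n$. We are not aware of earlier results of this kind for $T_n$. We prove the following.
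\begin{enumerate}
\item Every sequence of shapes has a subsequence in one of four regimes, and in each we identify the limit law (Theorem \ref{main}). The first regime is the theorem of \cite{ABEV}, with their conditions on $w$ reduced to integrability.
\item Their approximation is valid exactly when $n\varphi_n\to\infty$. For a rescaled ML statistic it is valid uniformly in $\varphi>0$ (Theorem \ref{uniform}).
\item The ML bootstrap test has correct asymptotic size at levels up to $1/2$, while the MO test exceeds the usual levels for every weight (Theorems \ref{sizeML} and \ref{sizeMO}). The rejection probability of the rescaled test tends to the nominal level uniformly on $H_0$ (Theorem \ref{similar}).
\end{enumerate}

Several ideas come from elsewhere. For statistics based on the empirical distribution function, the ends of the family are linked to the normal and L\'evy cases by \cite{OR92,OR98}. Computing size along drifting parameters follows \cite{AG10}. Random bootstrap limits under heavy tails go back to \cite{A87}, and the benefit of bootstrapping asymptotic pivots is explained by \cite{B88}. Our size bounds use the inequality of \cite{E83} and a representation of \cite{AP98}.

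Section \ref{est} studies the estimators, and Section \ref{null} derives the limit laws. Section \ref{range} determines the range of the Gaussian approximation. Section \ref{boot} treats the bootstrap, and Section \ref{concl} lists open questions.

\section{The estimators and their asymptotic representations}\label{est}

For each $n$ let $X,X_1,\dots,X_n$ be iid.\ inverse Gaussian with shape $\varphi_n$. Since $T_n$ is scale invariant, we take $\mu=1$ unless stated otherwise. All limit statements hold along subsequences with the same proofs. The letter $C$ denotes constants not depending on $n$. For a function $g$ of $x$ put
\[
P_ng=\frac1n\sum_{j=1}^n g(X_j),\qquad \G g=\sqrt n\,\big(P_ng-\E g(X)\big).
\]
The ML and MO estimators of $\lambda$, and their ratio, are
\[
\hl=\big(P_nx^{-1}-\Xb^{-1}\big)^{-1},\qquad \widetilde\lambda_n=\frac{\Xb^3}{P_nx^2-\Xb^2},\qquad R_n=\frac{\widetilde\lambda_n}{\hl}.
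\]
Put $\hp=\hl/\Xb$, $\tp=\widetilde\lambda_n/\Xb$ and $\hg=\hl/\Xb^2$. We use the following classical facts \citep{T57,S93}. First, $\Xb\sim\mathrm{IG}(\mu,n\lambda)$ and $n\lambda/\hl\sim\chi^2_{n-1}$, so that for any sequence of parameters
\begin{equation}\label{lam}
\hl/\lambda=1+\OP(n^{-1/2}).
\end{equation}
Second, if $X\sim\mathrm{IG}(1,\varphi)$, then
\begin{equation}\label{mom}
\frac{\varphi(X-1)^2}{X}\sim\chi_1^2,\qquad \E X^k=\E X^{1-k}=\sum_{i=0}^{k-1}\frac{(k-1+i)!}{i!\,(k-1-i)!}\,(2\varphi)^{-i},\quad k\ge1 .
\end{equation}
Let
\[
s(x)=-\frac{f'(x)}{f(x)}=\frac12\Big(\gamma+\frac3x-\frac\lambda{x^2}\Big),\qquad \hs(x)=\frac12\Big(\hg+\frac3x-\frac{\hl}{x^2}\Big).
\]
Integration by parts gives, for Lipschitz functions $g$,
\begin{equation}\label{stein}
\E[s(X)g(X)]=\E g'(X).
\end{equation}
If $\varphi_n\to\varphi\in(0,\infty)$, the delta method yields the expansions of \cite{ABEV},
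\begin{equation}\label{lin}
\sqrt n(\hl-\varphi_n)=\G\Psi^{ML}_{\varphi_n}+\oP(1),\qquad \sqrt n(\widetilde\lambda_n-\varphi_n)=\G\Psi^{MO}_{\varphi_n}+\oP(1),
\end{equation}
where $\Psi^{ML}_\varphi(x)=\varphi-\varphi^2(x-1)^2/x$ and $\Psi^{MO}_\varphi(x)=\varphi+3\varphi(x-1)-\varphi^2(x-1)^2$. The next three lemmas cover the other sequences.

\begin{lemma}\label{large}
Let $\varphi_n\to\infty$, $\varepsilon=\varphi_n^{-1/2}$ and $\zeta(x)=(x-1)/\varepsilon$. Then
\[
\sqrt n\,(1-\hl/\varphi_n)=\G(\zeta^2/x)+\oP(1),\qquad \sqrt n\,P_n\hs=\OP(\varepsilon),\qquad \sqrt n\,(R_n-1)=\OP(\varepsilon).
\]
\end{lemma}
\begin{proof}
By \eqref{mom}, every moment of $X$, $1/X$ and $\zeta(X)$ is bounded in $n$. In particular $\zb:=P_n\zeta=\OP(n^{-1/2})$. The first claim follows from $\varphi_n/\hl=P_n(\zeta^2/x)-\zb^2/\Xb$.

The averages of $Y_j$, $Y_j^{-1}$ and $Y_j^2$ are $1$, $1+1/\hp$ and $1+1/\tp$. With $m_k=n^{-1}\sum_j(Y_j-1)^3/Y_j^k$, expanding the cube gives
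\[
R_n^{-1}-1=\hp m_1,\qquad 2\Xb P_n\hs=\hp m_2+3/\hp .
\]
We have $m_k=\varepsilon^3\Xb^{k-3}P_n[(\zeta-\zb)^3/x^k]$, and \eqref{mom} gives $\E[\zeta^3/X]=0$ and $\E[\zeta^3/X^2]=-3\varepsilon$. Hence $m_1=\OP(\varepsilon^3n^{-1/2})$ and $m_2=-3\varepsilon^4+\OP(\varepsilon^3n^{-1/2})$. Since $\hp=\varepsilon^{-2}(1+\OP(n^{-1/2}))$, the terms $\mp3\varepsilon^2$ in the second identity cancel, and both remaining claims follow.
\end{proof}

For fixed shape, the normal limit of the variance ratio is the basis of the test of \cite{VG15}. It extends as follows.

\begin{lemma}\label{small}
If $\varphi_n\to0$ and $n\varphi_n\to\infty$, then $\Xb=1+\OP((n\varphi_n)^{-1/2})$ and $\sqrt{n\varphi_n}\,(R_n-1)\cd\mathcal N(0,6)$.
\end{lemma}
\begin{proof}
By \eqref{mom}, $\E X^k\sim(2k-3)!!\,\varphi_n^{1-k}$ for $k\ge2$. So $\Xb-1$ and $\varphi_nP_nx^2-1-\varphi_n$ are $\OP((n\varphi_n)^{-1/2})$. A Taylor expansion of
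\[
R_n^{-1}=\frac{\hl}{\varphi_n}\Big(\frac{\varphi_nP_nx^2}{\Xb^3}-\frac{\varphi_n}{\Xb}\Big)
\]
and \eqref{lam} give $\sqrt{n\varphi_n}(R_n^{-1}-1)=\sqrt{\varphi_n}\,\G(\varphi_nx^2-3x)+\oP(1)$. The variance of the leading term tends to $15-18+9=6$, and its fourth-order Lyapunov ratio is $O(1/(n\varphi_n))$.
\end{proof}

For $\kappa\in[0,\infty)$ let $\mathbf P_\kappa$ govern a Poisson process with points $J_1>J_2>\dots$ and intensity
\[
\nu_\kappa(y)=(2\pi)^{-1/2}y^{-3/2}e^{-\kappa^2y/2},\qquad y>0 .
\]
Define
\[
A=\sum_iJ_i,\qquad B=\sum_iJ_i^2,\qquad M=A^2/B\ge1,\qquad R=A^3/B\ge A .
\]
The Laplace exponent of $A$ is $\sqrt{\kappa^2+2u}-\kappa$, so $A$ has density $p_\kappa(a)=\nu_\kappa(a)e^{\kappa-1/(2a)}$. Thus $A\sim\mathrm{IG}(1/\kappa,1)$ if $\kappa>0$, and $1/A\sim\chi_1^2$ if $\kappa=0$.

We need two further properties. The pair $(A,B)$, and hence $(M,R)$, has a Lebesgue density. Indeed, $(J_1,J_2)$ has a density given the other points, and $(y_1,y_2)\mapsto(y_1+y_2,y_1^2+y_2^2)$ is a diffeomorphism on $\{y_1>y_2\}$. Also, $R$ has support $[0,\infty)$, because for any $y>0$ there is positive probability that $J_1$ is close to $y$ and $A-J_1$ is close to $0$.

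The next limit is of the type found by \cite{LMRS} for self-normalized sums.

\begin{lemma}\label{poisson}
Let $n\varphi_n\to\kappa<\infty$, and choose the scale $(\mu,\lambda)=(1/(n\varphi_n),1/n)$. Then $(\Xb,n\hp,n\tp,R_n)\cd(A,1/A,M,R)$, with the limit distributed according to $\mathbf P_\kappa$.
\end{lemma}
\begin{proof}
The density of $X/n$, multiplied by $n$, is
\begin{equation}\label{int}
\nu_0(y)\exp\Big(\varphi_n-\frac{(n\varphi_n)^2y}2-\frac1{2n^2y}\Big).
\end{equation}
It is at most $C\nu_0(y)$ and tends to $\nu_\kappa(y)$. Put $B_n=\sum_j(X_j/n)^2$. By dominated convergence, the Laplace transform of $(\Xb,B_n)$ tends to $\exp(-\int(1-e^{-uy-vy^2})\nu_\kappa(y)\dd y)$, which is that of $(A,B)$. Finally $n\hp=(1+\oP(1))/\Xb$ by \eqref{lam}, and $n\tp=\Xb^2/(B_n-\Xb^2/n)$.
\end{proof}

\section{The limit null distributions}\label{null}

Write $\|g\|^2=\int_0^\infty g(t)^2w(t)\dd t$, and define
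\[
V_n(t)=\sqrt n\,P_n\big[\hs(x)\min\{x,t\}-\I\{x\le t\}\big],\qquad D_n(t)=\hl P_n\big[(x^{-2}-\Xb^{-2})\min\{x,t\}\big].
\]
Substituting $Y_j=X_j/\Xb$ gives
\begin{equation}\label{T}
T_n^{ML}=\|V_n(\Xb\,\cdot)\|^2,\qquad T_n^{MO}=\Big\|V_n(\Xb\,\cdot)-\frac{\sqrt n}2(R_n-1)D_n(\Xb\,\cdot)\Big\|^2 .
\end{equation}
The definition of $\hl$ implies $P_n[x\hs(x)]=1$. Since $\min\{x,t\}=x-(x-t)_+=t-(t-x)_+$, we obtain
\begin{align}
V_n(t)&=\sqrt n\,P_n\big[\I\{x>t\}-\hs(x)(x-t)_+\big]\label{up}\\
&=t\sqrt n\,P_n\hs-\sqrt n\,P_n\big[\I\{x\le t\}+\hs(x)(t-x)_+\big].\label{down}
\end{align}
Two standard tools handle the random dilation in \eqref{T}.

\begin{lemma}\label{max}
There is an absolute constant $C$ such that $\E\sup_m|\G(gm)|^2\le C\,\E g(X)^2$, where $m$ ranges over the monotone functions from $(0,\infty)$ to $[0,1]$.
\end{lemma}
\begin{proof}
As $m=\int_0^1\I\{m>u\}\dd u$, it suffices to take indicators of half-lines. Symmetrize with random signs and condition on the sample. The supremum is then a maximum of partial sums of independent centered variables, and Doob's $L^2$ inequality applies.
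\end{proof}

\begin{lemma}\label{dil}
Let $Z_n$ be centered measurable processes on an open interval. Suppose that their covariance kernels are locally uniformly bounded and converge pointwise to the continuous kernel of a centered Gaussian process $Z$. Let $\xi_n,\xi$ be positive random variables such that the finite-dimensional distributions of $(Z_n,\xi_n)$ converge to those of $(Z,\xi)$.
\begin{enumerate}
\item[(a)] For each compact subinterval $I$, $(Z_n,\xi_n)\cd(Z,\xi)$ in $L^2(I)\times\mathbb R$.
\item[(b)] Suppose also that the interval is $(0,\infty)$ and that $\E\sup_{u\ge t}Z_n(u)^2\le Ct^{-\beta}$, where $\int t^{-\beta}w(t)\dd t<\infty$. Then $(\|Z_n(\xi_n\cdot)\|^2,\xi_n)\cd(\|Z(\xi\,\cdot)\|^2,\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace $Z_n$ by its step function on a finite grid. The step functions converge jointly with $\xi_n$. By bounded convergence, the mean squared $L^2(I)$-error tends to the corresponding error for $Z$, which is small for a fine grid.

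(b) Dilations act strongly continuously on $L^2_{\rm loc}(0,\infty)$, and $w$ is locally bounded. So (a) gives the claim for the integrals over $[\delta,1/\delta]$. On $\{\xi_n\ge1/L\}$ the rest of the integral has expectation at most $CL^\beta\int_{t\notin[\delta,1/\delta]}t^{-\beta}w(t)\dd t$. Let $\delta\to0$ and then $L\to\infty$.
\end{proof}

We now define the Gaussian limits. For $\varphi\in(0,\infty)$ and $X\sim\mathrm{IG}(1,\varphi)$, let $\mathcal W_\varphi$ be centered Gaussian with kernel $\E[g_\varphi(u,X)g_\varphi(t,X)]$, where
\begin{align*}
g_\varphi(t,x)={}&\frac12\Big(\varphi+\frac3x-\frac\varphi{x^2}\Big)\min\{x,t\}-\I\{x\le t\}-\varphi(x-1)\,\E\min\{X,t\}\\
&+\frac12\Psi_\varphi(x)\,\E\big[\min\{X,t\}(1-X^{-2})\big].
\end{align*}
This is the limit process of \cite{ABEV}. Let $N$ be standard normal with distribution function $\Phi$. Let $\mathcal W_\infty$ be centered Gaussian on $\mathbb R$ with kernel $\E[g_\infty(y,N)g_\infty(z,N)]$, where
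\[
g_\infty(z,x)=\I\{x>z\}-x(x-z)_++x\,\E(N-z)_++(x^2-1)(1-\Phi(z)).
\]
This process belongs to the zero-bias test of normality of \cite{BE20}. With a standard Brownian motion $\mathcal B$, independent of the Poisson process, put
\[
\mathcal W_0(t)=\Big(\frac{2}{5\sqrt{2\pi}}\Big)^{1/2}t^{-3/2}\,\mathcal B(t^{5/2}),\qquad Q_0=\|\mathcal W_0\|^2,\qquad Q_\infty=w(1)\int_{\mathbb R}\mathcal W_\infty(z)^2\dd z .
\]
The variance of $\mathcal W_0(t)$ is proportional to $t^{-1/2}$, so the second condition in \eqref{w} says exactly that $\E Q_0<\infty$.

\begin{theorem}\label{main}
Under $H_0$ with shapes $\varphi_n$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\varphi_n\to\varphi\in(0,\infty)$, then $T_n\cd\|\mathcal W_\varphi\|^2$.
\item[(b)] If $\varphi_n\to\infty$, at any rate, then $\sqrt{\varphi_n}\,T_n\cd Q_\infty$.
\item[(c)] If $\varphi_n\to0$ and $n\varphi_n\to\infty$, then
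\[
T_n^{ML}/\sqrt{\varphi_n}\cd Q_0,\qquad \varphi_nT_n^{MO}\cd\tfrac32\,\overline w\,N^2 .
\]
\item[(d)] If $n\varphi_n\to\kappa\in[0,\infty)$, then, with limits distributed according to $\mathbf P_\kappa$,
\[
\big(\sqrt n\,T_n^{ML},\,n\hp\big)\cd\big(A^{-1/2}Q_0,\,1/A\big),\qquad \big(T_n^{MO}/n,\,n\tp\big)\cd\big(\tfrac14\overline w\,(R-1)^2,\,M\big).
\]
\end{enumerate}
Parts (a) and (b) need only the first condition in \eqref{w}.
\end{theorem}

\begin{proof}
\emph{Part (a).} By \eqref{stein},
\[
V_n(t)=\G\big[s(x)\min\{x,t\}-\I\{x\le t\}\big]+\frac{\sqrt n}2(\hg-\varphi_n)P_n\min\{x,t\}-\frac{\sqrt n}2(\hl-\varphi_n)P_n\frac{\min\{x,t\}}{x^2}.
\]
Since $\min\{x,t\}=x\min\{1,t/x\}$, Lemma \ref{max} lets us replace $P_n$ by the expectation in the last two terms, uniformly in $t$. With \eqref{lin} we get $\sup_t|V_n(t)-Z_n(t)|=\oP(1)$ for $Z_n(t)=\G g_{\varphi_n}(t,\cdot)$. Lemma \ref{max} also gives $\E\sup_tZ_n(t)^2\le C$. The kernels converge by dominated convergence, and the finite-dimensional distributions converge by Lyapunov's theorem. Apply Lemma \ref{dil}(b) with $\beta=0$ and $\xi_n=\Xb$. For MO, replace $\hl$ by $\widetilde\lambda_n$ throughout.

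\medskip
\emph{Part (b).} We use the notation of Lemma \ref{large} and put $q(x)=\zeta(x)(x+1)/(2x^2)$. Then $\varepsilon s=q+3\varepsilon/(2x)$ and $\sqrt n\,\varepsilon(\hs-s)=-a_n-b_nq$, where
\[
a_n=\tfrac12\sqrt n\,\varepsilon\hl(1-\Xb^{-2})=\G\zeta+\oP(1),\qquad b_n=\sqrt n(1-\hl/\varphi_n)=\G(\zeta^2/x)+\oP(1).
\]
The functions $h_t^+=\I\{x>t\}-s(x)(x-t)_+$ and $h_t^-=-\I\{x\le t\}-s(x)(t-x)_+$ are centered by \eqref{stein}. For $t=1+\varepsilon z$, the identities \eqref{up} and \eqref{down} become
\begin{align}
V_n(t)&=\G h_t^++P_n\big[(a_n+b_nq)(\zeta-z)_+\big]\label{up2}\\
&=t\sqrt n\,P_n\hs+\G h_t^-+P_n\big[(a_n+b_nq)(z-\zeta)_+\big].\label{down2}
\end{align}

We first treat $t$ near $1$. By \eqref{up2}, $V_n(1+\varepsilon z)$ differs by $\oP(1)$, in $L^2$ of any compact $z$-interval, from
\[
Z_n(z)=\G\Big[h^+_{1+\varepsilon z}+\zeta\,\E(\zeta-z)_++(\zeta^2/x)\,\E[q\,(\zeta-z)_+]\Big].
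\]
The form of the density shows that $(\zeta(X),q(X),X)\cd(N,N,1)$, and all moments are bounded. Moreover $\E[N(N-z)_+]=1-\Phi(z)$. So Lyapunov's theorem and Lemma \ref{dil}(a) give $Z_n\cd\mathcal W_\infty$ locally in $L^2$. Since $\Xb(1+\varepsilon z)=1+\varepsilon(\zb+\Xb z)$ and $(\zb,\Xb)\to(0,1)$ in probability, we obtain for each $L$
\begin{equation}\label{centre}
\frac1\varepsilon\int_{|t-1|\le L\varepsilon}V_n(\Xb t)^2w(t)\dd t\cd w(1)\int_{-L}^L\mathcal W_\infty(z)^2\dd z .
\end{equation}

For the remaining $t$, define for $z>0$
\[
U_n(z)=\sup_{t\ge1+\varepsilon z}|\G h_t^+|+\sup_{0<t\le1-\varepsilon z}|\G h_t^-|+P_n\big[(1+|q|)\,|\zeta|\,\I\{|\zeta|\ge z\}\big],
\]
with empty suprema equal to $0$. The functions in both suprema vanish on $\{|\zeta|<z\}$. In them, $(x-t)_+$ and $(t-x)_+$ equal $|x-1|$ times a monotone function with values in $[0,1]$. The variable $s(X)(X-1)=\zeta(X)\,\varepsilon s(X)$ has bounded moments. Hence Lemma \ref{max} and $\I\{|\zeta|\ge z\}\le\zeta^2/z^2$ give $\E U_n(z)^2\le Cz^{-2}$.

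Let $L\ge4$ and $\varepsilon\le1/2$. On the event $\{|\zb|\le1\}$, whose probability tends to one, $|t-1|>L\varepsilon$ implies $|\Xb t-1|\ge|t-1|/4$. Using \eqref{up2} if $\Xb t>1$ and \eqref{down2} if $\Xb t<1$, we get
\[
|V_n(\Xb t)|\le\sqrt n\,|P_n\hs|+(1+|a_n|+|b_n|)\,U_n\Big(\frac{|t-1|}{4\varepsilon}\Big).
\]
The first term contributes $\OP(\varepsilon)$ to $T_n^{ML}/\varepsilon$, by Lemma \ref{large}. For the second, $w$ is integrable and bounded on $[1/2,3/2]$, so
\[
\frac1\varepsilon\,\E\int_{|t-1|>L\varepsilon}U_n\Big(\frac{|t-1|}{4\varepsilon}\Big)^2w(t)\dd t\le C\varepsilon\int_{|t-1|>L\varepsilon}\frac{w(t)}{(t-1)^2}\dd t\le C\Big(\frac1L+\varepsilon\Big).
\]
Thus $T_n^{ML}/\varepsilon$ is tight. Letting $L\to\infty$ in \eqref{centre} shows that $Q_\infty$ is finite and that $T_n^{ML}/\varepsilon\cd Q_\infty$.

For MO, note that $D_n(t)=3P_n\min\{1,t/x\}-2P_n\I\{x\le t\}-2V_n(t)/\sqrt n$. Hence $\|D_n(\Xb\cdot)\|=\OP(1)$. By \eqref{T} and Lemma \ref{large}, the square roots of $T_n^{MO}$ and $T_n^{ML}$ differ by $\OP(\varepsilon)=\oP(\sqrt\varepsilon)$.

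\medskip
\emph{Parts (c) and (d).} In case (c) take $(\mu,\lambda)=(1,\varphi_n)$ and set $A=1$. In case (d) take the scale of Lemma \ref{poisson}. In both cases $\lambda\to0$, $\gamma\to0$, $\Xb\cd A$, and eventually $\lambda\ge1/n$. Furthermore
\begin{equation}\label{tail}
\lambda^{-1/2}f(x)\to\nu_0(x),\qquad \lambda^{-1/2}f(x)\le C\nu_0(x)e^{-\lambda/(2x)} .
\end{equation}
Put
\[
k_t(x)=\I\{x>t\}-\tfrac32(1-t/x)_+=\tfrac12(3t/x-1)\I\{x>t\}.
\]
By \eqref{up} and \eqref{stein}, $V_n(t)=\G k_t-\frac12r_1(t)+\frac12r_2(t)$, where
\begin{align*}
r_1(t)&=\sqrt n\big(\hg P_n(x-t)_+-\gamma\,\E(X-t)_+\big),\\
r_2(t)&=\sqrt n\big(\hl P_n[(x-t)_+/x^2]-\lambda\,\E[(X-t)_+/X^2]\big).
\end{align*}

We show that both remainders are negligible at the scale $\lambda^{1/4}$. In case (d),
\[
\sup_t|r_1(t)|\le\sqrt n\,(\hp+\varphi_n)=\OP(n^{-1/2}).
\]
In case (c), \eqref{lam} and Lemmas \ref{small} and \ref{max} give
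\[
\sup_t|r_1(t)|\le\sqrt n\,|\hg-\varphi_n|\,\Xb+\varphi_n\sup_t|\G(x-t)_+|=\OP(\varphi_n^{1/2}).
\]
So $\sup_t|r_1(t)|=\OP(\lambda^{1/2})$ in both cases. For $r_2$, consider the nonincreasing function
\[
\widetilde U_n(t)=\sup_{u\ge t}\big|\G[(\lambda/x)(1-u/x)_+]\big|+P_n\big[(\lambda/x)\I\{x>t\}\big].
\]
We have $|r_2(t)|\le(1+\sqrt n\,|\hl/\lambda-1|)\,\widetilde U_n(t)$. By Lemma \ref{max} and \eqref{tail},
\[
\E\widetilde U_n(t)^2\le C\,\E\big[(\lambda/X)^2\I\{X>t\}\big]\le C\lambda^{1/2}t^{-1/2}\min\{1,\lambda^2/t^2\}.
\]
On $\{\Xb\ge1/L\}$ we have $\widetilde U_n(\Xb t)\le\widetilde U_n(t/L)$. So \eqref{w} and dominated convergence yield
\begin{equation}\label{env}
\|\widetilde U_n(\Xb\cdot)\|=\oP(\lambda^{1/4}),
\end{equation}
and the same bound holds for $\|r_2(\Xb\cdot)\|$.

Now let $Z_n(t)=\lambda^{-1/4}\G k_t$. Lemma \ref{max} and \eqref{tail} give $\E\sup_{u\ge t}Z_n(u)^2\le Ct^{-1/2}$. For $u\le t$, the covariance of $Z_n(u)$ and $Z_n(t)$ tends to
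\[
\int k_uk_t\,\nu_0\dd x=\frac1{4\sqrt{2\pi}}\int_t^\infty\Big(\frac{9ut}{x^2}-\frac{3(u+t)}x+1\Big)x^{-3/2}\dd x=\frac2{5\sqrt{2\pi}}\,u\,t^{-3/2}.
\]
This is the kernel of $\mathcal W_0$. The summands of $Z_n(t)$ are bounded by $2(n\sqrt\lambda)^{-1/2}\le2n^{-1/4}$, so the finite-dimensional distributions converge.

In case (d) we also need asymptotic independence of $Z_n$ and $\Xb$. Write a fixed linear combination of values of $Z_n$ as $\sum_j\eta_n(X_j)$ with $|\eta_n|\le Cn^{-1/4}$. For fixed real $v$, the bound on \eqref{int} gives
\[
n\,\big|\E(e^{i\eta_n(X)}-1)(e^{ivX/n}-1)\big|\le Cn^{-1/4}\int_0^\infty\min\{1,y\}\,\nu_0(y)\dd y\to0 .
\]
Hence the joint characteristic function factorizes in the limit.

Lemma \ref{dil}(b) with $\beta=1/2$ now gives
\[
(\lambda^{-1/2}T_n^{ML},\Xb)\cd(\|\mathcal W_0(A\,\cdot)\|^2,A),
\]
with $\mathcal W_0$ independent of $A$. Since $\mathcal W_0(a\,\cdot)$ has the law of $a^{-1/4}\mathcal W_0$, the limit has the law of $(A^{-1/2}Q_0,A)$. With \eqref{lam}, this proves the claims for ML.

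Finally, $D_n(t)-1=\hg P_n(x-t)_+-\hl P_n[(x-t)_+/x^2]$, so $|D_n(t)-1|\le\hp+(\hl/\lambda)\widetilde U_n(t)$. By \eqref{env} and \eqref{T},
\[
\sqrt{T_n^{MO}}=\frac{\sqrt n}2\,|R_n-1|\,\big(\sqrt{\overline w}+\oP(1)\big)+\OP(\lambda^{1/4}).
\]
The claims for MO follow from Lemmas \ref{small} and \ref{poisson}.
\end{proof}

The functions $g_\varphi(t,\cdot)$ and $g_\infty(z,\cdot)$ have a jump, so none of the Gaussian limits is degenerate. The limit laws of the statistics in Theorem \ref{main} therefore have continuous distribution functions, and convergence to them is uniform.

\section{The range of the Gaussian approximation}\label{range}

Let $H_{n,\varphi}$ be the distribution function of $T_n$ under shape $\varphi$, and let $F_\varphi$ be that of $\|\mathcal W_\varphi\|^2$. Put
\[
\sigma^{ML}(\varphi)=\varphi^{1/2}+\varphi^{-1/2},\qquad \sigma^{MO}(\varphi)=\varphi^{1/2}+\varphi^{-1},\qquad G_\varphi(x)=F_\varphi\big(x/\sigma(\varphi)\big).
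\]
Let $G_\infty$ and $G_0$ be the limit distribution functions in Theorem \ref{main}(b) and (c). Parts (a)--(c) then say that
\begin{equation}\label{abc}
\sigma(\varphi_n)T_n\cd G_\varphi\qquad\text{if }\varphi_n\to\varphi\in[0,\infty]\text{ and }n\varphi_n\to\infty .
\end{equation}

\begin{lemma}\label{cont}
The map $\varphi\mapsto G_\varphi$ is continuous on $[0,\infty]$ in the supremum norm.
\end{lemma}
\begin{proof}
Let $\psi_m\in(0,\infty)$ tend to $\psi\in[0,\infty]$. By Theorem \ref{main}(a) there are $n_1<n_2<\dots$ with $n_m\psi_m\ge m$ and $\|H_{n_m,\psi_m}-F_{\psi_m}\|_\infty\le1/m$. Apply \eqref{abc} along $(n_m)$.
\end{proof}

The random factor in the ML limit of Theorem \ref{main}(d) is the limit of $\sqrt{n\hp}$, so it can be divided out. This leads to the statistic
\[
S_n=\big(\hp^{\,1/2}+\hp^{\,-1/2}\big)\,T_n^{ML}.
\]

\begin{theorem}\label{uniform}
\begin{enumerate}
\item[(a)] For either estimator and any sequence of shapes,
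\[
\|H_{n,\varphi_n}-F_{\varphi_n}\|_\infty\to0\quad\Longleftrightarrow\quad n\varphi_n\to\infty .
\]
\item[(b)] As $n\to\infty$, $\ \sup_{\varphi>0}\sup_x\big|\mathbb P_\varphi(S_n\le x)-G^{ML}_\varphi(x)\big|\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By passing to subsequences, assume $\varphi_n\to\varphi$ and $n\varphi_n\to\kappa$ in $[0,\infty]$.

(a) If $\kappa=\infty$, the distance tends to zero by \eqref{abc} and Lemma \ref{cont}. Let $\kappa<\infty$. For ML, Lemma \ref{cont} gives $\sqrt n\,\|\mathcal W_{\varphi_n}\|^2\cd\sqrt\kappa\,Q_0$. This law differs from that of $A^{-1/2}Q_0$ in its second moment, since $1/A$ has mean $\kappa+1$. For MO, $\|\mathcal W_{\varphi_n}\|^2/n$ tends to $3\overline wN^2/(2\kappa)$ if $\kappa>0$, and to infinity if $\kappa=0$. But $|R-1|$ is finite, and it is not half-normal because the tail of $A\le R$ decays at most exponentially. In both cases the distance stays bounded away from zero.

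(b) If $\kappa=\infty$, then $\hp/\varphi_n\to1$ in probability, and \eqref{abc} gives $S_n\cd G_\varphi^{ML}$. If $\kappa<\infty$, then $\varphi=0$ and
\[
S_n=(1+\hp)\,\frac{\sqrt n\,T_n^{ML}}{\sqrt{n\hp}}\cd Q_0
\]
by Theorem \ref{main}(d). Lemma \ref{cont} completes the proof.
\end{proof}

\section{The bootstrap procedure and its asymptotic size}\label{boot}

Fix $\alpha\in(0,1)$. The test of \cite{ABEV} draws $b$ samples of size $n$ from $\mathrm{IG}(1,\varphi_n^\circ)$ and recomputes $T_n$, including the estimators, on each. It rejects if $T_n$ exceeds the $(1-\alpha)$-quantile of the resulting empirical distribution function $F_{n,b}^*$. We let $b\to\infty$ with $n$, at any rate, and denote the rejection probability under shape $\varphi$ by $\pi_n(\varphi)$. For $k,m>0$ and $I_k\sim\mathrm{IG}(1,k)$ put
\[
\Gamma_k(x)=\E\,G_0^{ML}\big(x\sqrt{I_k}\big),\qquad \Lambda_m(x)=\mathbf P_m(|R-1|\le x).
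\]
Both functions are continuous and strictly increasing on $(0,\infty)$.

\begin{lemma}\label{rej}
If $n\varphi_n\to\kappa\in[0,\infty]$, then $\pi_n(\varphi_n)\to\rho_\alpha(\kappa)$. Here $\rho_\alpha(\infty)=\alpha$, and for $\kappa<\infty$
\[
\rho_\alpha^{ML}(\kappa)=\mathbf P_\kappa\big(\Gamma_{1/A}(Q_0)>1-\alpha\big),\qquad \rho_\alpha^{MO}(\kappa)=\mathbf P_\kappa\big(\Lambda_M(|R-1|)>1-\alpha\big).
\]
Consequently the asymptotic size exists and is given by
\[
\mathrm{Size}(\alpha):=\lim_{n\to\infty}\ \sup_{\varphi>0}\pi_n(\varphi)=\sup_{\kappa\in[0,\infty]}\rho_\alpha(\kappa).
\]
\end{lemma}
\begin{proof}
The test rejects exactly when $F^*_{n,b}(T_n-)\ge1-\alpha$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $F^*_{n,b}(T_n-)=u_n+\oP(1)$ with $u_n=H_{n,\varphi_n^\circ}(T_n-)$. We find the limit of $u_n$ by the extended continuous mapping theorem.

Let $\kappa=\infty$, and pass to a subsequence with $\varphi_n\to\varphi\in[0,\infty]$. Section \ref{est} shows that $\varphi_n^\circ/\varphi_n\to1$ in probability. For every deterministic sequence $\psi_n\sim\varphi_n$, \eqref{abc} gives $H_{n,\psi_n}(\cdot/\sigma(\varphi_n))\to G_\varphi$ uniformly. So $u_n$ is asymptotically uniform on $(0,1)$.

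Let $\kappa<\infty$. If $k_n\to k>0$, Theorem \ref{main}(d) gives, uniformly in $x\ge0$,
\[
H^{ML}_{n,k_n/n}(x/\sqrt n)\to\Gamma_k(x/\sqrt k),\qquad H^{MO}_{n,k_n/n}(n\overline wx^2/4)\to\Lambda_k(x),
\]
where we used that $kA\sim\mathrm{IG}(1,k)$ under $\mathbf P_k$. By the joint convergence in Theorem \ref{main}(d), $u_n$ converges to $\Gamma_{1/A}(Q_0)$ or to $\Lambda_M(|R-1|)$. Neither limit has atoms, because $Q_0$ has a continuous law and is independent of $A$, and $(M,R)$ has a density.

For the last claim, choose shapes that nearly maximize $\pi_n$ and pass to subsequences along which $n\varphi_n$ converges.
\end{proof}

\begin{theorem}\label{sizeML}
If $\alpha\le1/2$, then $\rho^{ML}_\alpha(\kappa)<\alpha$ for every $\kappa<\infty$. Hence $\mathrm{Size}^{ML}(\alpha)=\alpha$.
\end{theorem}
\begin{proof}
Write $G=G_0^{ML}$. The inequality of \cite{E83} states that, for a Gaussian measure $\mathsf m$ on a separable Hilbert space, $\Phi^{-1}(\mathsf m(\cdot))$ is concave under Minkowski combinations of convex sets. Applied to balls, it shows that $h(r)=\Phi^{-1}(G(r^2))$ is concave on $(0,\infty)$.

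Let $G(c)=1-\alpha$ and $z=h(\sqrt c)\ge0$. For $v>1$ put $\delta=h(v\sqrt c)-z>0$. Concavity gives $z-h(\sqrt c/v)\ge\delta/v$. Since $z\ge0$,
\[
\Phi(z+\delta)-\Phi(z)\le v\,[\Phi(z+\delta/v)-\Phi(z)]\le v\,[\Phi(z)-\Phi(z-\delta/v)].
\]
Therefore
\[
G(cv^2)-G(c)\le v\,[G(c)-G(cv^{-2})]<v^4\,[G(c)-G(cv^{-2})].
\]
The density of $\log I_k$ is proportional to $e^{-u/2-k\cosh u}$. For $u=4\log v$, its value at $-u$ is $v^4$ times its value at $u$. Pairing $u$ with $-u$ gives $\Gamma_k(c)<G(c)=1-\alpha$ for all $k>0$. The $(1-\alpha)$-quantile of $\Gamma_k$ thus exceeds $c$, and $Q_0$ exceeds that quantile with probability less than $\alpha$. Conditioning on $A$ finishes the proof.
\end{proof}

The MO test behaves differently because $M\ge1$. However small $\kappa$ is, the bootstrap simulates from $\mathbf P_m$ with $m\ge1$. There $R$ has a light tail, whereas under $\mathbf P_0$ it has infinite mean.

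\begin{lemma}\label{tailR}
Let $\theta\in[4/9,1)$ and $x>0$ satisfy $\eta:=1/(x(\sqrt\theta-\theta))<1$. Put $\ell=\eta-1-\log\eta$ and $r=\sqrt{1+\theta x\ell}$. Then
\[
\sup_{m\ge1}\mathbf P_m(R>x)\le\Delta(x,\theta):=r^{-1}\exp(1+\ell/2-r).
\]
\end{lemma}
\begin{proof}
Remove the points $J_i$ one at a time, each chosen with probability proportional to its size. Let $A_k$ be the sum that remains after $k$ steps, with $A_0=A$. By \citet[Theorem 2.1]{PPY}, see also \citet[Lemmas 1 and 2]{P03}, $(A_k)$ is a Markov chain with transition density
\[
\frac{a-a'}a\,\nu_m(a-a')\,\frac{p_m(a')}{p_m(a)}\ \propto\ (a-a')^{-1/2}(a')^{-3/2}e^{-1/(2a')},\qquad 0<a'<a .
\]
The substitution $y=1/a'-1/a$ turns this into the $\chi_1^2$ density. So, with $K=1/A$, the variable $\Sigma_k=1/A_k-K$ is $\chi_k^2$-distributed and independent of $K$. This is the representation of \cite{AP98}.

The Cauchy--Schwarz inequality for the $k$ removed points gives $B\ge(A-A_k)^2/k$, that is,
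\[
R\le\frac kK\Big(1+\frac K{\Sigma_k}\Big)^2 .
\]
Condition on $K$ and choose $k=\lfloor\theta xK\rfloor$. If $k\ge1$, then $\tau=k/(xK)$ lies in $[\theta/2,\theta]$. Hence $\sqrt\tau+\sqrt\theta\ge1$, and so $\sqrt\tau-\tau\ge\sqrt\theta-\theta$. Thus $R>x$ implies
\[
\Sigma_k<\frac{k}{x(\sqrt\tau-\tau)}\le\eta k .
\]
Chernoff's bound gives $\mathbf P_m(R>x\mid K)\le e^{-k\ell/2}\le e^{\ell/2}e^{-\theta x\ell K/2}$, which is also true if $k=0$. Integrating $e^{-\theta x\ell/(2a)}$ against $p_m(a)$ yields $r^{-1}e^{m(1-r)}\le r^{-1}e^{1-r}$.
\end{proof}

\begin{theorem}\label{sizeMO}
The asymptotic size of the MO test does not depend on $w$, and
\[
\mathrm{Size}^{MO}(0.10)>0.176,\qquad \mathrm{Size}^{MO}(0.05)>0.158,\qquad \mathrm{Size}^{MO}(0.01)>0.125 .
\]
Moreover, as $\alpha\to0$,
\[
\mathrm{Size}^{MO}(\alpha)\ge\Big(\frac2{\sqrt\pi}+o(1)\Big)\frac{\sqrt{\log\log(1/\alpha)}}{\log(1/\alpha)} .
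\]
\end{theorem}
\begin{proof}
The first claim is contained in Lemma \ref{rej}. Let $(x,\theta)$ be as in Lemma \ref{tailR}, which forces $x>2$, and suppose that $\Delta(x,\theta)<\alpha$. On $\{A>x\}$ we have $R>x$. Since $M\ge1$ and $x-1>1$, on this event
\[
1-\Lambda_M(|R-1|)\le1-\Lambda_M(x-1)\le\Delta(x,\theta)<\alpha .
\]
Therefore
\begin{equation}\label{low}
\mathrm{Size}^{MO}(\alpha)\ge\rho_\alpha^{MO}(0)\ge\mathbf P_0(A>x)=2\Phi(x^{-1/2})-1 .
\end{equation}
For $\theta=4/9$ we have $\eta=9/(2x)$, and the three numerical bounds follow from these rounded values:
\[
\begin{array}{ccccc}
\hline
x&\ell&r&\Delta(x,4/9)&2\Phi(x^{-1/2})-1\\ \hline
20&0.7167&2.7148&0.095&0.1769\\
25&0.8948&3.3079&0.047&0.1585\\
40&1.2973&4.9054&0.008&0.1256\\ \hline
\end{array}
\]
For fixed $\theta$ and $x\to\infty$, $\log\Delta(x,\theta)\sim-\sqrt{\theta x\log x}$. Put $L=\log(1/\alpha)$ and $x=L^2/(2\theta^2\log L)$. Then $\log\Delta(x,\theta)\sim-L/\sqrt\theta$, so $\Delta(x,\theta)<\alpha$ for small $\alpha$. The right side of \eqref{low} is asymptotic to $2\theta\sqrt{\log L}/(\sqrt\pi L)$. Let $\theta\to1$.
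\end{proof}

By \eqref{low}, these bounds apply along every sequence with $n\varphi_n\to0$. They do not contradict the validity at each fixed shape shown by \cite{ABEV}. Their simulations point in the same direction: for $n=30$, $\varphi=1$ and $\alpha=0.1$, the MO tests reject in $12$ to $13$ percent of the samples.

The statistic $S_n$ has neither the excess size of the MO test nor the conservativeness of the ML test.

\begin{theorem}\label{similar}
Let $\alpha\in(0,1)$. Let $\pi_n^S(\varphi)$ be the rejection probability either of the bootstrap test based on $S_n$ and $\hp$, or of the test that rejects when $F^{ML}_{\hp}(T_n^{ML})>1-\alpha$. Then
\[
\sup_{\varphi>0}\big|\pi_n^S(\varphi)-\alpha\big|\to0,\qquad n\to\infty .
\]
\end{theorem}
\begin{proof}
It suffices to consider sequences along which $\varphi_n\to\varphi\in[0,\infty]$ and $n\varphi_n$ converges in $[0,\infty]$. By Section \ref{est}, $\hp\to\varphi$ in probability in $[0,\infty]$. Lemma \ref{cont} gives
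\[
F^{ML}_{\hp}(T_n^{ML})=G^{ML}_{\hp}(S_n)=G^{ML}_\varphi(S_n)+\oP(1),
\]
which is asymptotically uniform on $(0,1)$ by Theorem \ref{uniform}(b). By the same theorem and the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical bootstrap distribution function of $S_n$ is within $\oP(1)$ of $G^{ML}_{\hp}$ in the supremum norm. This covers both tests.
\end{proof}

At a fixed shape, these two tests and the original ML test reach the same decision with probability tending to one. By contiguity, all three have the same limiting power against contiguous alternatives.

\section{Conclusions}\label{concl}

The limit theorem of \cite{ABEV} extends to all sequences of shapes with $n\varphi_n\to\infty$, and to no others. When $n\varphi_n$ stays bounded, the ML bootstrap test is conservative at levels up to $1/2$, whereas the MO test can reject far too often. Multiplying the ML statistic by $\hp^{\,1/2}+\hp^{\,-1/2}$ gives a test whose level is asymptotically exact, uniformly over the inverse Gaussian family.

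Some questions remain open. We have not obtained rates of convergence. Lemma \ref{rej} gives an exact expression for the asymptotic size of the MO test, but we have only bounded it from below. The MO statistic can be calibrated exactly by conditioning on the sufficient statistic, see \cite{L12} for conditional tests in exponential families. It would be useful to know how much of its reported advantage in power survives that calibration.

\end{document}
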